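# Linear Readout of Neural Manifolds from Subsets of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression capacity is defined through the number $N_{\rm crit}$ of random mixtures of $N$ neurons from which a continuous variable can be decoded. We ask how many of the neurons themselves a readout must use. For $1\ll N_{\rm crit}\ll N$, the worst-case answer is $(1+o(1))\sqrt{NN_{\rm crit}/\log(N/N_{\rm crit})}$. The upper bound holds for arbitrary manifolds and labels, with no loss in tolerance, and a population of identically tuned but unreliable neurons attains it. We also give explicit guarantees for random subsampling, and find the exact exponential trade-off between the number of neurons required and the angular Gardner volume.

## I. Introduction

A downstream cell receives input from only part of a neural population, and an electrode array records only part of it. Experiments therefore often measure decoding accuracy as a function of the number of neurons retained [1,2].

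Manifold capacity theory relates decoding to population geometry [3,4]. Slatton, Chou and Chung recently extended it to continuous variables [5]. Their critical dimension $N_{\rm crit}$ is the smallest dimension of a random projection that leaves the data linearly regressible with probability at least $1/2$. They interpret it as the number of neurons that a downstream reader needs.

However, each coordinate of a random projection mixes all $N$ neurons. Mixing and subsampling agree when the data are randomly oriented relative to the neural axes [6], as in Gaussian mean-field models. For a fixed dataset, $N_{\rm crit}$ is rotation invariant, so it is not evident that it says anything about individual neurons. The theory of random subspaces [7–10] and its extension to matrices with independent entries [11] do not cover coordinate subspaces.

The closest result we know is the convexified Sauer–Shelah theorem of Szarek and Talagrand [12]. It implies that the convex hull of a fraction $\Omega$ of $\{\pm1\}^N$ contains a vector with $O(\sqrt{N\log(1/\Omega)})$ nonzero coordinates. By conditioning on the magnitudes of a Gaussian vector, the same bound applies to readouts when a fraction $\Omega$ of directions is admissible. A square-root law in terms of volume is thus already known. But $\Omega$ can be arbitrarily small while $N_{\rm crit}$ stays bounded, and it vanishes at zero tolerance. Other sparsity bounds use norms of the weights and responses and relax the tolerance [13,14], or concern coordinate sections and projections of symmetric bodies [15,16].

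In this Letter, we bound the number of neurons using only $N$ and $N_{\rm crit}$. The bound gains a logarithmic factor over the square-root law, and its leading constant is exact.

## II. Theoretical framework

We use the instance-based model of [5]. Given manifolds $\mathcal M^\mu\subseteq\mathbb R^N$, labels $y^\mu$ and a tolerance $\varepsilon\ge0$, the admissible readouts form the convex set
$$\mathcal A=\{w:\ |w\cdot x-y^\mu|\le\varepsilon\ \text{ for all }\mu\le P,\ x\in\mathcal M^\mu\}.$$
As in [5], we assume $\mathcal A\ne\varnothing$ and $0\notin\mathcal A$. Let $\mathcal A^+$ be the cone generated by $\mathcal A$, and let $g\sim\mathcal N(0,I_N)$. The instance-based formula for the critical dimension is
$$n:=N_{\rm ib}=\mathbb E\operatorname{dist}(g,\mathcal A^+)^2 .$$
Known results give $|N_{\rm crit}-n|\le1+\sqrt{2n}$; see Section SI of the Supplementary Materials (SM). Our object is the smallest number of neurons that supports an admissible readout,
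$$N_{\rm sub}=\min\{|\operatorname{supp}w|:\ w\in\mathcal A\}.$$

### A. Instance-based theory for selected neurons

Write $L=\log(N/n)$, which is positive. Every dataset satisfies
$$N_{\rm sub}\le4\sqrt{Nn},\tag{1}$$
$$N_{\rm sub}\le\bigl(1+\kappa L^{-1/4}\bigr)\sqrt{Nn/L},\tag{2}$$
where $\kappa$ is an absolute constant. The second bound is asymptotically attained. As $d\to\infty$ with $d/N\to0$,
$$\boxed{\ \max_{\text{datasets with }N_{\rm crit}\le d}N_{\rm sub}=(1+o(1))\sqrt{\frac{Nd}{\log(N/d)}}\ }\tag{3}$$

The neurons can be selected using the quadratic programs that already compute $n$. Let $u(g)$ be the vector from $g$ to its nearest point in the closure of $\mathcal A^+$. Define the *share* of neuron $j$ as $\nu_j=\mathbb E\,u_j(g)^2$, so that $\sum_j\nu_j=n$.

Recruit each neuron independently with probability $\min(1,2\sqrt{\nu_j})$, and recompute $n$ with no charge for displacement along recruited coordinates. On average, this divides $n$ by at least four. Repeating until $n=0$ gives Eq. (1). A finer choice of probabilities gives Eq. (2). See SM Section SII.

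### B. Instance-based theory for random subsampling

A single round of sampling also suffices. Let $z$ be a standard normal variable with density $\varphi$. Define $c(\sigma)$ by $\mathbb P(z>c(\sigma))=\sigma$, and put
$$m(\sigma)=-\mathbb E[z\mid z\le c(\sigma)]=\frac{\varphi(c(\sigma))}{1-\sigma},\qquad m(0)=0,\quad m(1)=\infty .$$
Fix $\eta\in(0,1)$ and retain each neuron $j$ independently with probability $\sigma_j$. The retained neurons support an admissible readout with probability at least $1-\eta$, provided
$$m(\sigma_j)^2\ge11\,\nu_j\log(7n/\eta)\quad\text{for all }j.\tag{4}$$
One valid choice is $\sigma_j=\min\{1,\sqrt{5\nu_j\log(7n/\eta)}\}$.

If $\mathcal A$ is invariant under a transitive group of permutations of the neurons, all shares equal $n/N$, and Eq. (4) applies to uniform subsampling. Since $m(\sigma)\sim\sigma\sqrt{2\log(1/\sigma)}$ as $\sigma\to0$, a uniform sample of expected size $O(\sqrt{Nn\log(7n)/\log N})$ then suffices whenever $n\le N^{1-\delta}$, for fixed $\delta,\eta>0$.

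### C. Gardner volume

Let $\Omega=\mathbb P(g\in\mathcal A^+)$ be the fraction of admissible directions, the angular form of the Gardner volume. Talagrand's transport inequality [17] gives $n\le2\log(1/\Omega)$. Hence Eq. (1) contains the readout bound that follows from [12], and Eq. (2) improves its order.

For the volume, we can determine the trade-off at every proportion of neurons. Set
$$\Lambda(\beta)=\sup_{c>0}\log\mathbb E\,e^{\beta\min(1,z/c)},\qquad J(\sigma)=\sup_{\beta\ge0}\{\beta\sigma-\Lambda(\beta)\}.$$
Then every dataset satisfies
$$\Omega\le\exp\{-NJ(N_{\rm sub}/N)\},\tag{5}$$
and the exponent $J(\sigma)$ is optimal for each $\sigma\in(0,1)$. See SM Section SIV.

## III. Examples

### A. Manifolds of unreliable neurons

Fix $0<\varepsilon<1$ and labels with $\max_\mu|y^\mu|=1$. Every neuron reports the label, except that on each trial up to $k$ neurons may fall silent or double their response:
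$$\mathcal M^\mu=\{y^\mu(\mathbf 1+e):\ e\in\{-1,0,1\}^N,\ |\operatorname{supp}e|\le k\}.\tag{6}$$
If $k=o(N)$ and $k^2\log(N/k)/N\to\infty$, then
$$N_{\rm sub}=\lceil k/\varepsilon\rceil,\qquad N_{\rm crit}\sim n\sim\frac{2k^2\log(N/k)}{\varepsilon^2N}.\tag{7}$$
This model attains Eq. (3); see SM Section SIII. A mixture dilutes the faulty neurons among all $N$, whereas a small subset can consist entirely of faulty neurons.

For example, take $N=10^6$, $k=1000$ and $\varepsilon=1/2$. Then $N_{\rm crit}\le83$, yet every admissible readout uses at least $2000$ neurons.

### B. Point-like manifolds

*Rankings can reverse.* At the same tolerance, $400$ standard basis vectors with label $1$ have $n\ge200$, hence $N_{\rm crit}\ge179$, and $N_{\rm sub}=400$. This code needs more mixtures than the preceding one, but a fifth as many neurons.

*There is no converse bound.* The $N$ standard basis vectors with labels $(1,0,\dots,0)$ and $\varepsilon=0$ have $N_{\rm sub}=1$ and $N_{\rm crit}=N$.

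*The logarithm in Eq. (4) is needed.* Split the neurons into $P$ groups of size $\lceil\log P\rceil$. Give the indicator vector of each group the label $1$, with $\varepsilon<1$. Then $P/2\le n\le P$, and every share is at most $1/\log P$. A readout needs one neuron from each group, but even sampling at rate $1/2$ misses some group with probability tending to one.

## IV. Discussion

The critical dimension can be far below the number of neurons that a reader needs, but it does control that number. In the worst case, the two are related through a geometric mean with the population size, up to the logarithm in Eq. (3). The upper bounds use only the convexity of $\mathcal A$, so they also cover readouts with a bias and manifold classification.

The constant $\kappa$ in our proof is large, so Eqs. (1) and (4) are the usable bounds at experimental sizes. We have not determined the exact worst case when $N_{\rm crit}$ is proportional to $N$. In particular, the best constant in Eq. (1) is only known to lie between $\sqrt2$ and $4$. The lower value comes from the $N$ basis vectors with label $1$ as $\varepsilon\uparrow1$.

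---

# Supplementary Materials

Section SI proves an inequality that exchanges noise for a random subset of neurons. Section SII derives the upper bounds from it. Section SIII analyzes the extremal model, and Section SIV treats the Gardner volume.

| Notation | Meaning |
|---|---|
| $g,g'$; $z$ | Independent standard Gaussian vectors; a standard normal scalar |
| $\mathbb R^S$ | Vectors supported on $S\subseteq\{1,\dots,N\}$ |
| $C$; $C_S$ | A closed convex cone; the closure of $C+\mathbb R^S$ |
| $n(C)$ | $\mathbb E\operatorname{dist}(g,C)^2$ |
| $u(x)$; $\nu_j$ | $\Pi_C(x)-x$, with $\Pi_C$ the metric projection; $\mathbb E\,u_j(g)^2$ |
| $T_\theta h(x)$ | $\mathbb E\,h(\theta x+\sqrt{1-\theta^2}\,g')$ |

## SI. An Exchange Inequality for Subsets of Neurons

### A. Preliminaries

We use two standard sets of facts.

**(F1)** Hypercontractivity [18]: $\|T_\theta h(g)\|_q\le\|h(g)\|_2$ for $0<\theta\le1$ and $q=1+\theta^{-2}$.

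**(F2)** For Lipschitz $h$, the Gaussian Poincaré and logarithmic Sobolev inequalities read $\operatorname{Var}h\le\mathbb E|\nabla h|^2$ and $\operatorname{Ent}(h^2)\le2\,\mathbb E|\nabla h|^2$. For bounded $W$, the entropy inequality reads $\mathbb E[h^2W]\le\operatorname{Ent}(h^2)+\mathbb Eh^2\log\mathbb Ee^W$. For a function of independent variables, the Efron–Stein inequality reads $\operatorname{Var}H\le\sum_j\mathbb E\operatorname{Var}_jH$. See [19].

To compare $N_{\rm crit}$ with $n$, let $V$ be distributed according to the conic intrinsic volumes of the polar of $\mathcal A^+$. Then $\mathbb EV=n$ and $\operatorname{Var}V\le2n$ [8, Proposition 4.3 and Theorem 4.5]. The probability of regressibility in $d$ random dimensions is the probability that a uniform $d$-dimensional subspace meets $\mathcal A^+\setminus\{0\}$. It lies between $\mathbb P(V<d)$ and $\mathbb P(V\le d)$ by the Crofton and interlacing formulas [7]; see also [9, proof of Theorem 1.2], which covers cones that are not closed. A median is within one standard deviation of the mean, so
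$$|N_{\rm crit}-n|\le1+\sqrt{2n}.\tag{S1}$$

**Lemma 1.** *(i) If $C\ne\mathbb R^N$, then $n(C)\ge1/2$. (ii) If $C=\overline{\mathcal A^+}$ and $C_S=\mathbb R^N$, then $\mathcal A\cap\mathbb R^S\ne\varnothing$.*

*Proof.* For (i), $C$ lies in a half-space through the origin, and $\mathbb Ez_+^2=1/2$.

For (ii), the convex set $\mathcal A^++\mathbb R^S$ is dense, so it equals $\mathbb R^N$. Take $a\in\mathcal A$ and write $-a=ta'+v$ with $t\ge0$, $a'\in\mathcal A$ and $v\in\mathbb R^S$. Then $(a+ta')/(1+t)$ lies in $\mathcal A\cap\mathbb R^S$. ∎

We will reduce $n(C)$ in rounds, in the spirit of partial colouring arguments in discrepancy theory [20].

**Lemma 2 (Iteration).** *Let $a>0$ and $0\le r<1$. Suppose every cone $D=C_T\ne\mathbb R^N$ admits a random set $S$ with $\mathbb E|S|\le a\sqrt{n(D)}$ and $\mathbb E\,n(D_S)\le r\,n(D)$. Then $C_T=\mathbb R^N$ for some $T$ with $|T|\le a\sqrt{n(C)}/(1-\sqrt r)$.*

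*Proof.* Start from $C$ and apply the hypothesis repeatedly, noting that $(C_T)_S=C_{T\cup S}$. Stop on reaching $\mathbb R^N$. After $i$ rounds, the expected value of $n(\cdot)$ is at most $r^in(C)$. By Lemma 1(i), the process stops almost surely. By Jensen's inequality, the expected size of the union of the chosen sets is at most $\sum_{i\ge0}a\sqrt{r^in(C)}$. ∎

### B. The exchange inequality

Let $\sigma_j\in[0,1]$ and $b_j\in[0,\infty)$. Let $\xi$ be a random vector with independent, symmetric, integrable coordinates. We call $(\xi,\sigma,b)$ *compatible* if, for each $j$ with $\sigma_j<1$, there is an event $E_j$ such that
$$\mathbb P(E_j)=1-\sigma_j,\qquad\mathbb E[\xi_j\mid E_j]\le-b_j.$$
Below, $S$ contains each $j$ with probability $\sigma_j$, independently of everything else.

**Theorem 1 (Exchange inequality).** *If $(\xi,\sigma,b)$ is compatible and $F:\mathbb R^N\to[0,\infty)$ is convex, then*
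$$\mathbb E\inf_{v\in\mathbb R^S}F(v)\ \le\ \mathbb E\min_{|v_j|\le b_j\ \forall j}F(\xi+v).$$

*Proof.* **Step 1: One neuron.** For convex $f:\mathbb R\to[0,\infty)$, we claim that
$$\sigma\inf f+(1-\sigma)f(0)\le\mathbb E\min_{|v|\le b}f(\xi+v).\tag{S2}$$
This is clear for $\sigma=1$. Otherwise, subtract a constant so that $\inf f=0$.

Write $f=f_++f_-$, where both terms are convex and nonnegative, $f_+$ is nondecreasing, and $f_-$ is nonincreasing. To do so, split $f$ at a minimizer. If there is no minimizer, $f$ is monotone and one term is zero. For $|v|\le b$,
$$f(\xi+v)\ge f_+(\xi-b)+f_-(\xi+b).$$
Discard the complement of the event $E$ and apply Jensen's inequality:
$$\mathbb Ef_-(\xi+b)\ge(1-\sigma)f_-\bigl(\mathbb E[\xi\mid E]+b\bigr)\ge(1-\sigma)f_-(0).$$
By symmetry of $\xi$, also $\mathbb Ef_+(\xi-b)\ge(1-\sigma)f_+(0)$. Adding these proves Eq. (S2).

**Step 2: Replace one coordinate at a time.** Let $I_j=[\xi_j-b_j,\xi_j+b_j]$. Let $I_j'=\mathbb R$ if $j\in S$, and $I_j'=\{0\}$ otherwise. Put
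$$H_i=\mathbb E\inf\{F(x):\ x\in I_1'\times\dots\times I_i'\times I_{i+1}\times\dots\times I_N\}.$$
Condition on all intervals with index different from $i$. Taking the infimum over those coordinates leaves a finite, nonnegative, convex function of $x_i$. Equation (S2) therefore gives $H_i\le H_{i-1}$. The theorem is the statement $H_N\le H_0$. ∎

**Lemma 3.** *Let $(\xi,\sigma,b)$ be compatible, with $\xi$ independent of $g$, and let $\rho>0$. If a random vector $U$ satisfies $\rho g+\xi+U\in C$ almost surely, then*
$$\rho^2\,\mathbb E\,n(C_S)\le\sum_j\mathbb E(|U_j|-b_j)_+^2.$$

*Proof.* Condition on $g$ and apply Theorem 1 to $F(v)=\operatorname{dist}(\rho g+v,C)^2$. The infimum on the left is $\rho^2\operatorname{dist}(g,C_S)^2$. On the right, take $v_j$ to be $U_j$ clipped to $[-b_j,b_j]$. ∎

## SII. Bounds for Selected and Sampled Neurons

### A. Statements and elementary estimates

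**Theorem 2 (Selected neurons).** *Every dataset satisfies Eqs. (1) and (2).*

**Theorem 3 (Random subsampling).** *If Eq. (4) holds, then $\mathbb P(\mathcal A\cap\mathbb R^S\ne\varnothing)\ge1-\eta$.*

We need two lower bounds on $m$:
$$m(\sigma)\ge c(\sigma)\,\sigma,\qquad m(\sigma)\ge\sqrt{8/\pi}\;\sigma.\tag{S3}$$
The first follows from $\varphi(c)\ge c\,\mathbb P(z>c)$.

For the second, put $I(\sigma)=\varphi(c(\sigma))$, so that $I''=-1/I$. The function $h(\sigma)=I(\sigma)-\sqrt{8/\pi}\,\sigma(1-\sigma)$ is symmetric about $1/2$, and $h(0)=h(1/2)=h'(1/2)=0$. On $(0,1/2]$, its second derivative increases from $-\infty$ to a positive value. Thus $h\ge0$ on the convex part, which ends at $1/2$. It is then also nonnegative on the concave part, whose endpoint values are nonnegative.

Since $40/\pi>11$, Eq. (S3) justifies the explicit choice of $\sigma_j$ given after Eq. (4).

We also use, for $x\ge0$, $b>0$ and $q\ge2$,
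$$(x-b)_+^2\le\frac{x^4}{16b^2},\qquad(x-b)_+^2\le\frac4{q^2}\,x^qb^{2-q}.\tag{S4}$$
These follow from $x^2\ge4b(x-b)$ and $(x/b)^{q/2}\ge\frac q2(x/b-1)$. Coordinates with $\nu_j=0$ have $u_j\equiv0$ and contribute nothing to the sums below.

### B. Derivation details for Eq. (1) and Theorem 3

Let $C\ne\mathbb R^N$ be any closed convex cone. Fix $q>2$, and put $\theta=(q-1)^{-1/2}$ and $\rho=\theta/\sqrt2$. Since $x+u(x)\in C$ for every $x$, averaging gives $\theta x+T_\theta u(x)\in C$.

Evaluate this at $x=(g+g')/\sqrt2$. Lemma 3 applies with
$$\xi=\rho g',\qquad U=T_\theta u(x),\qquad E_j=\{g_j'\le c(\sigma_j)\},$$
and any finite $b_j\le\rho\,m(\sigma_j)$. By (F1), $\mathbb E|U_j|^q\le\nu_j^{q/2}$.

*Proof of Eq. (1).* Take $q=4$, so that $\rho^2=1/6$. Put $\sigma_j=\min(1,2\sqrt{\nu_j})$ and $b_j=3\rho\sqrt{\nu_j}$. These are compatible by Eq. (S3), because $2\sqrt{8/\pi}>3$. Lemma 3 and Eq. (S4) give
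$$\mathbb E\,n(C_S)\le6\sum_j\frac{\nu_j^2}{16\cdot\frac32\nu_j}=\frac{n(C)}4.$$
By Cauchy–Schwarz, $\mathbb E|S|\le2\sqrt{Nn(C)}$. Apply Lemma 2 to $\overline{\mathcal A^+}$ with $a=2\sqrt N$ and $r=1/4$, and then Lemma 1(ii). ∎

*Proof of Theorem 3.* Take $C=\overline{\mathcal A^+}$, $q=2+2\log(4n/\eta)$ and $b_j=\sqrt{e\nu_j}$. Then
$$b_j^2/\rho^2=2e(q-1)\nu_j\le4e\,\nu_j\log(7n/\eta),$$
so Eq. (4) gives compatibility. By Lemmas 1 and 3 and Eq. (S4), the probability of failure is at most
$$2\,\mathbb E\,n(C_S)\le\frac{16(q-1)}{q^2}\,n\,e^{-(q-2)/2}\le4n\cdot\frac{\eta}{4n}=\eta.\qquad∎$$

### C. Derivation details for Eq. (2)

The smoothing above shrinks all of the noise, which costs a constant factor. To obtain the exact constant, we keep the extreme Gaussian coordinates and average out the others. The next lemma shows that these rare coordinates carry little of the variance of $u$.

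**Lemma 4.** *Let $p=\mathbb P(|z|>c)\le1/2$ and $\zeta_j=g_j\mathbf 1\{|g_j|>c\}$. For Lipschitz $h:\mathbb R^N\to\mathbb R$,*
$$\operatorname{Var}\mathbb E[h(g)\mid\zeta]\le\frac6{\log(1/p)}\,\mathbb E|\nabla h(g)|^2.$$

*Proof.* First let $N=1$, with $\mathbb Eh=0$, and put $A=\{|g|>c\}$. Apply (F2) with $W=\log(1/p)\mathbf 1_A$, for which $\mathbb Ee^W\le2$. This gives
$$\log(1/p)\,\mathbb E[h^2;A]\le3\,\mathbb E(h')^2.$$
Moreover,
$$\operatorname{Var}\mathbb E[h\mid\zeta]=\mathbb E[h^2;A]+\frac{\mathbb E[h;A]^2}{1-p}\le2\,\mathbb E[h^2;A].$$
This proves the case $N=1$.

For general $N$, apply Efron–Stein to the independent variables $\zeta_j$. Bound the $j$th term by applying the one-dimensional result to $t\mapsto\mathbb E[h(t,g_{-j})\mid\zeta_{-j}]$. By Jensen's inequality, the expected squared derivative of this function is at most $\mathbb E(\partial_jh)^2$. ∎

**Proposition 1.** *There are absolute constants $L_0,\kappa_1$ with the following property. If $C\ne\mathbb R^N$, $n=n(C)$ and $L=\log(N/n)\ge L_0$, then some choice of the $\sigma_j$ gives*
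$$\mathbb E|S|\le(1+\kappa_1L^{-1/2})\sqrt{Nn/L},\qquad\mathbb E\,n(C_S)\le80\,n/\sqrt L.$$

*Proof.* Throughout, $L$ is sufficiently large. Put
$$\rho=L^{-1/4},\qquad\lambda=\sqrt{1-\rho^2},\qquad\tau=e^{-L/5},\qquad c_*=\sqrt{L-4\log L}.$$
Let $\xi_j=\lambda g_j'\mathbf 1\{|g_j'|>c(\tau)\}$ and $b_j=\sqrt{\nu_j}$.

**Step 1: Choose the probabilities.** Set
$$\sigma_j=\begin{cases}b_j/(\lambda c_*)&\text{if }b_j\le Le^{-L/2},\\ b_j&\text{if }Le^{-L/2}<b_j\le\tau,\\ 1&\text{if }b_j>\tau.\end{cases}$$
Since $\sum_jb_j^2=n$ and $ne^{L/2}=\sqrt{Nn}$, the three classes contribute at most
$$\frac{\sqrt{Nn}}{\lambda c_*},\qquad\frac{n}{Le^{-L/2}}=\frac{\sqrt{Nn}}L,\qquad\frac n{\tau^2}=e^{-L/10}\sqrt{Nn}$$
to $\mathbb E|S|$. This proves the first assertion.

**Step 2: Check compatibility.** In the first two classes, $\sigma_j\le\tau$. Hence $\xi_j=\lambda g_j'$ outside the event $E_j=\{g_j'\le c(\sigma_j)\}$. As $\mathbb E\xi_j=0$, it follows that $\mathbb E[\xi_j\mid E_j]=-\lambda m(\sigma_j)$. We must check that $\lambda m(\sigma_j)\ge b_j$.

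For the second class, this follows from the second bound in Eq. (S3). For the first class,
$$\sigma_j\le Le^{-L/2}\le\frac{\varphi(c_*)}{2c_*}\le\mathbb P(z>c_*).$$
Thus $c(\sigma_j)\ge c_*$, and the first bound in Eq. (S3) applies.

**Step 3: Construct $U$.** Put $U=\mathbb E[u(\rho g+\lambda g')\mid g,\xi]$. By symmetry, $\mathbb E[\lambda g'\mid g,\xi]=\xi$. Since $C$ is closed and convex, $\rho g+\xi+U\in C$ almost surely. Also $\mathbb E[U\mid g]=T_\rho u(g)$.

The map $-u$ is the 1-Lipschitz gradient of the convex function $\frac12\operatorname{dist}(\cdot,C)^2$. Its Jacobian $M$ is therefore symmetric with $0\preceq M\preceq I$ almost everywhere. Gaussian integration by parts and the relation $u(g)\perp\Pi_C(g)$ give
$$\sum_j\mathbb E|\nabla u_j|^2=\mathbb E\operatorname{tr}M^2\le\mathbb E\operatorname{tr}M=-\mathbb E[g\cdot u(g)]=n.$$
Condition on $g$ and apply Lemma 4, with $p=2\tau$, to each function $g'\mapsto u_j(\rho g+\lambda g')$. Since $\log(1/p)\ge L/6$, we obtain
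$$\mathbb E|U-T_\rho u(g)|^2\le36\,n/L.\tag{S5}$$

**Step 4: Apply the exchange inequality.** Take $q=1+\rho^{-2}$. By (F1) and Eq. (S4),
$$\mathbb E\bigl(|T_\rho u_j(g)|-b_j\bigr)_+^2\le4\nu_j/q^2\le4\rho^4\nu_j.$$
Moreover, $(|U_j|-b_j)_+^2\le2(|T_\rho u_j|-b_j)_+^2+2(U_j-T_\rho u_j)^2$. Lemma 3 and Eq. (S5) now give
$$\mathbb E\,n(C_S)\le\rho^{-2}\bigl(8\rho^4n+72\,n/L\bigr)=80\,n/\sqrt L.\qquad∎$$

*Proof of Eq. (2).* Enlarge $L_0$ so that $80/\sqrt{L_0}\le1/4$. Let $C=\overline{\mathcal A^+}$ and suppose $L\ge L_0$. Every cone $C_T$ has $n(C_T)\le n$, so its logarithmic parameter is at least $L$. Proposition 1 therefore supplies the hypothesis of Lemma 2, with
$$a=(1+\kappa_1L^{-1/2})\sqrt{N/L},\qquad r=80/\sqrt L.$$
Together with Lemma 1(ii), this gives Eq. (2). For $0<L<L_0$, Eq. (2) follows from Eq. (1) after enlarging $\kappa$. ∎

## SIII. Readout of Unreliable Neurons

### A. The model and its critical dimension

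**Theorem 4 (Sharpness).** *For integers $1\le k<\varepsilon N$, the model in Eq. (6) has $N_{\rm sub}=\lceil k/\varepsilon\rceil$ and*
$$n\le\frac{N\bigl(2k^2\log(2eN/k)+k+\varepsilon^2N\bigr)}{(\varepsilon N-k)^2}.\tag{S6}$$
*Moreover, Eqs. (7) and (3) hold.*

### B. Derivation details for Theorem 4

**Step 1: The admissible cone.** Let $\|w\|_{(k)}$ be the sum of the $k$ largest values of $|w_j|$. A label of modulus one imposes the strongest constraint, so
$$\mathcal A=\{w:\ |\mathbf 1\cdot w-1|+\|w\|_{(k)}\le\varepsilon\},\qquad\mathcal A^+=\{w:\ \|w\|_{(k)}\le\varepsilon\,\mathbf 1\cdot w\}.$$
In the second identity, one inclusion uses $\varepsilon-|t-1|\le\varepsilon t$. The other follows by rescaling to $\mathbf 1\cdot w=1$.

A vector with $s$ nonzero coordinates satisfies $\|w\|_{(k)}\ge\min(1,k/s)\|w\|_1$. It can lie in $\mathcal A$ only if $k/s\le\varepsilon$. Equal weights attain this threshold, so $N_{\rm sub}=\lceil k/\varepsilon\rceil$.

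**Step 2: The critical dimension.** By the triangle inequality, $g+t\mathbf 1\in\mathcal A^+$ for
$$t=\frac{(\|g\|_{(k)}-\varepsilon\,\mathbf 1\cdot g)_+}{\varepsilon N-k}.$$
Thus $n\le N\,\mathbb Et^2$. The variable $\|g\|_{(k)}$ is a maximum of at most $(2eN/k)^k$ centered Gaussians of variance $k$. Its mean is at most $k\sqrt{2\log(2eN/k)}$, and its variance is at most $k$ by (F2). It is even in $g$, hence uncorrelated with $\mathbf 1\cdot g$. This proves Eq. (S6).

**Step 3: Asymptotics.** Put $n_*=2k^2\log(N/k)/(\varepsilon^2N)$. In the regime of Eq. (7), Eq. (S6) gives $n\le(1+o(1))n_*$, and hence $L\ge(2-o(1))\log(N/k)$. Inserting $N_{\rm sub}\ge k/\varepsilon$ into Eq. (2) gives $n\ge(1-o(1))n_*$. With Eq. (S1), this proves Eq. (7).

For Eq. (3), any dataset with $N_{\rm crit}\le d$ has $n\le(1+o(1))d$ by Eq. (S1). Equation (2) then gives the upper bound. For the lower bound, fix $\delta\in(0,1)$ and take
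$$k=\bigl\lfloor(1-\delta)\,\varepsilon\sqrt{Nd/\log(N/d)}\bigr\rfloor.$$
Then $\log(N/k)\sim\frac12\log(N/d)$. By Eq. (7), $N_{\rm crit}\sim(1-\delta)^2d$ and $N_{\rm sub}\sim(1-\delta)\sqrt{Nd/\log(N/d)}$. Letting $\delta\downarrow0$ completes the proof. ∎

## SIV. Gardner Volume and the Number of Neurons

### A. The exact exponent

**Theorem 5.** *Every dataset satisfies Eq. (5). For each $\sigma\in(0,1)$ and $\varepsilon>0$, there are datasets with $N_{\rm sub}\ge\sigma N$ and $\Omega\ge e^{-N(J(\sigma)+o(1))}$ as $N\to\infty$.*

### B. Derivation details for Theorem 5

**Step 1: One neuron.** Fix $\beta>0$. Let $f\not\equiv0$ be bounded and log-concave on $\mathbb R$, and put $B=\max\{f(0),e^{-\beta}\sup f\}$. The concave function $\ell=\log(f/B)$ satisfies $\ell\le\beta$ and $\ell(0)\le0$.

Concavity gives $\ell(x')/x'\le\ell(x)/x$ for $x<0<x'$. Hence some $\theta\in[-\infty,\infty]$ satisfies $\ell(x)\le\theta x$ for all $x\ne0$. Taking $c=\beta/|\theta|$, or a limit if $\theta$ is zero or infinite, yields
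$$\mathbb Ef(z)\le B\,\mathbb Ee^{\min(\beta,\theta z)}\le Be^{\Lambda(\beta)}.\tag{S7}$$

**Step 2: Induction on dimension.** We slice along a coordinate, as is usual for Sauer–Shelah type results. We claim that a convex set $K\subseteq\mathbb R^N$, all of whose points have at least $s\in\mathbb Z$ nonzero coordinates, satisfies
$$\mathbb P(g\in K)\le e^{N\Lambda(\beta)-\beta s}.$$
For $N=0$ this holds, since a nonempty $K$ forces $s\le0$.

For $N\ge1$, let $f(x)$ be the Gaussian measure of the slice of $K$ at $w_N=x$. This function is log-concave by Prékopa's theorem on marginals [21]. Points of the slice at zero have at least $s$ nonzero coordinates, and points of every slice have at least $s-1$. By induction, $B\le e^{(N-1)\Lambda(\beta)-\beta s}$. Equation (S7) proves the claim.

Apply the claim to $K=\{ta:t>0,\ a\in\mathcal A\}$ and optimize over $\beta$. This gives Eq. (5).

**Step 3: Optimality among convex sets.** For $\sigma\le1$, let $\omega_N(\sigma)$ be the supremum of $\mathbb P(g\in K)$ over convex $K$ whose points all have at least $\sigma N$ nonzero coordinates. The open orthant shows that $\omega_N\ge2^{-N}$.

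Under Cartesian products, measures multiply and support sizes add. Hence $R(\sigma)=-\lim N^{-1}\log\omega_N(\sigma)$ exists by Fekete's lemma. It is nondecreasing and midpoint convex, and therefore convex.

Fix $c>0$ and put $\Lambda_c(\beta)=\log\mathbb Ee^{\beta\min(1,z/c)}$. The set $\{w:\sum_j\min(1,w_j/c)\ge\sigma N\}$ is convex, and each of its points has at least $\sigma N$ nonzero coordinates. Cramér's theorem [22] gives the exponential rate of its probability, so
$$R(\sigma)\le J_c(\sigma):=\sup_{\beta\ge0}\{\beta\sigma-\Lambda_c(\beta)\}.$$

Now fix $\sigma\in(0,1)$, and let $\beta\ge0$ be a subgradient of $R$ there. At $x=\Lambda_c'(\beta)<1$, we have $J_c(x)=\beta x-\Lambda_c(\beta)$. Thus
$$R(\sigma)\le R(x)-\beta(x-\sigma)\le\beta\sigma-\Lambda_c(\beta).$$
This holds for every $c$, so $R(\sigma)\le\beta\sigma-\Lambda(\beta)\le J(\sigma)$.

**Step 4: Realization as data.** A convex set of positive Gaussian measure contains a polytope $Q=\{w:a_\mu\cdot w\le d_\mu\text{ for all }\mu\}$ with at least half its measure. Give the points $x^\mu=ta_\mu$ the labels $y^\mu=td_\mu-\varepsilon$, where $t>0$. The regression constraints become
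$$d_\mu-2\varepsilon/t\le a_\mu\cdot w\le d_\mu.$$
For small $t$, the lower constraints hold throughout $Q$, so $\mathcal A=Q$ and $\Omega\ge\mathbb P(g\in Q)$. Applying this to nearly optimal sets from Step 3 proves the theorem. ∎
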